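# ON THE RESTORATION OF DISTRIBUTIONS FROM THEIR k-CENTRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-centres of a distribution are the conditional means of a k-partition minimizing the quadratic loss. It is shown that in every dimension $m\ge2$ the k-centres, given for all $k$, need not determine the distribution. This happens on a non-empty open set of distributions with a fixed, sufficiently large number of atoms. There is also a continuum of mutually singular atomless distributions having the same unique k-centres for every $k$. In a planar example with 19 atoms all the minimal losses coincide as well. On the line, every finitely supported distribution is determined by its k-centres. For arbitrary distributions on the line the question is left open.

**Key words:** k-centres, principal points, optimal partitions, quadratic loss function, identifiability.

## 1. PRELIMINARIES

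Let $P$ be a distribution on $\Re^m$. All distributions are assumed to have a finite second moment. For a set $C$ of positive probability, $a(C)$ denotes the conditional mean on $C$. A k-partition is a Borel partition $S$ with at most $k$ cells; null cells are ignored.

**Definition 1.1.** *The loss of $S$ is*
$$W(S,P)=\sum_{C\in S}\int_C\|x-a(C)\|^2\,dP .$$
*Its minimum over all k-partitions is denoted by $W_k(P)$. If $S$ attains the minimum, then $S$ is called optimal and $\{a(C):C\in S\}$ is called a set of k-centres of $P$.*

The k-centres are also known as principal points [2] or optimal quantizers [3]. They do not change when $P$ is multiplied by a constant, so we also use unnormalized measures. For a finitely supported measure we consider only partitions of its atoms.

Two standard facts will be needed.

**(A)** Suppose the support has at least $k$ points. Then an optimal k-partition exists and has $k$ distinct centres. Almost every point is strictly nearer to the centre of its own cell than to any other centre ([3], Theorems 4.1, 4.2 and 4.12).

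**(B)** For every point $z$,
$$\int_C\|x-a(C)\|^2dP=\int_C\|x-z\|^2dP-\frac{\big\|\int_C(x-z)\,dP\big\|^2}{P(C)}. \tag{1.1}$$
Deleting mass from a cell does not increase its loss. Joining two disjoint cells increases the loss by
$$\Delta(C,C')=\frac{P(C)P(C')}{P(C)+P(C')}\,\|a(C)-a(C')\|^2. \tag{1.2}$$

Lember [1] studied the restoration of a distribution from the R-function $E\|X\|^2-W(S,P)$. He showed that its values on all convex 2-partitions, together with the mean, determine a continuous distribution on the line. Liu and Pagès [4] proved that the loss, as a function of two arbitrary centres, determines any distribution on a separable Hilbert space. Both results use the whole criterion. A clustering procedure, however, reports only the optimum. We therefore ask whether the k-centres, $k=1,2,\dots$, determine $P$.

There are reasons to expect that they do. If $P$ has a density $\varphi$ and a finite moment of order greater than two, the empirical distribution of its k-centres converges to the law with density proportional to $\varphi^{m/(m+2)}$ ([3], Theorem 7.5). Within this class the centres thus determine $P$, as noted in [4]. If $P$ has $N$ atoms, its $N$-centres are the atoms, and the other centres give about $mN^2/2$ linear equations for the $N$ masses.

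Nevertheless, the answer is negative for every $m\ge2$. Theorem 3.1 shows that no general position assumption repairs it. Theorem 4.1 shows that the centres do not even determine the null sets of $P$. Theorem 5.1 shows that adding the numbers $W_k(P)$ to the data is not sufficient. We know of no earlier example of two distributions with the same k-centres for all $k$.

Our starting point is Example 4.1 of [1], a sample all of whose convex splits have the same loss. When many splits tie, very small additional masses decide which one is optimal. In dimension two or more they can force many cells to break up in one step, from $k$ to $k+1$. Encoding a combinatorial problem in a planar configuration is familiar from hardness proofs such as [6].

## 2. THE SPACE $\Re^1$

The following exchange argument is classical (see [5]). We include it because we need the conclusion for every choice of optimal partitions.

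**Lemma 2.1.** *Let $P$ be supported on $N$ points of the line, and let $k<N$. Each cell of an optimal k-partition meets at most two cells of an optimal $(k+1)$-partition.*

*Proof.* By (A), optimal cells consist of consecutive atoms. Such a partition is described by its cuts $0=s_0<s_1<\dots<s_k=N$.

Suppose that a cell $C_2$ of one partition lies in a cell $C_1\cup C_2\cup C_3$ of another, the three sets being listed from left to right. Exchange the right-hand parts of the two partitions, so that these cells become $C_2\cup C_3$ and $C_1\cup C_2$. The total number of cells is preserved. The total loss is unchanged if $C_1$ or $C_3$ is empty. Otherwise it changes by
$$\Delta(C_2,C_3)-\Delta(C_1\cup C_2,C_3)<0.$$

Take optimal partitions with $k-1$ and $k+1$ cells, with cuts $s_i$ and $t_i$. Let $i\ge1$ be the least index with $t_{i+1}\le s_i$. Then $s_{i-1}<t_i$, and the exchange produces two partitions with $k$ cells. Hence $2W_k\le W_{k-1}+W_{k+1}$.

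If the lemma were false, an exchange would give $W_{k'}+W_{k''}<W_k+W_{k+1}$ with $k'+k''=2k+1$. This contradicts the convexity just proved. □

**Theorem 2.1.** *Let $P$ and $Q$ be distributions on $\Re^1$ having a common set $A_k$ of k-centres for every $k$. Let $S_k$ be the nearest-point partition of $A_k$. Then $P=Q$ in each of the following cases:*

(i) *$P$ is finitely supported;*

(ii) *for infinitely many $K$, the partition $S_K$ refines $S_1,\dots,S_{K-1}$ up to $(P+Q)$-null sets.*

*Proof.* (i) Let $P$ have $N$ atoms. Then $A_N=A_{N+1}$ is its support. By (A), $Q$ has at most $N$ support points, so it has the same support.

The ratio $Q\{x\}/P\{x\}$ is constant on the cells of $S_N$. Suppose it is constant on the cells of $S_{k+1}$. A cell $C$ of $S_k$ which is not contained in one of them is divided into two consecutive parts, by Lemma 2.1. Each part has the same conditional mean under $P$ and $Q$, and these two means are distinct. The common centre of $C$ therefore determines the ratio of the masses of the parts. So $Q\{x\}/P\{x\}$ is constant on $C$. Descending to $k=1$ gives $P=Q$.

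(ii) Move the mass of each cell of $S_K$ to its centre, obtaining distributions $P_K$ and $Q_K$ on $A_K$. For partitions coarser than $S_K$, this preserves the conditional means and lowers the loss by a constant. Hence $A_1,\dots,A_K$ are sets of centres for both $P_K$ and $Q_K$, and (i) gives $P_K=Q_K$. Since $W_K(P)$ and $W_K(Q)$ tend to zero, $P_K\to P$ and $Q_K\to Q$ weakly. □

## 3. RESTORING A DISCRETE DISTRIBUTION IN $\Re^m$

Distributions with $N$ labelled atoms are parametrized by their locations and positive masses. The word *open* refers to all these parameters together.

**Theorem 3.1.** *Let $m\ge2$, $n\ge2m+3$ and $N=(4m+5)n+8$. There is a non-empty open set of distributions with $N$ atoms in $\Re^m$ with the following property. Each member belongs to a convex family of distributions, of dimension at least $n-2m-2$, all of which have the same atoms and, for every $k$, the same unique optimal k-partition and the same k-centres.*

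In the plane one may take $N=99$. No claim is made about the size of the open set.

We first reduce the theorem to a combinatorial property. Suppose that a subset of the atoms has been divided in two ways: into *blocks*, and into *classes*.

**Definition 3.1.** *A partition is called coarse if every block lies in one cell. It is called fine if every cell meeting a block lies in one class.*

**Lemma 3.1.** *Let there be $b$ blocks and $c$ classes. Suppose that for every $k$ the optimal k-partition of $P$ is unique and is coarse or fine. Then $P$ belongs to a family as in Theorem 3.1, of dimension at least $c-(m+1)b$.*

*Proof.* Consider the functions $g$ which are constant on each class, vanish on the other atoms, and satisfy
$$\int_B g\,dP=0,\qquad \int_B x\,g(x)\,dP=0\qquad\text{for every block }B.$$
They form a linear space of dimension at least $c-(m+1)b$. For small $g$, the measure $(1+g)P$ is a distribution. It has the same unique optimal partitions as $P$, because there are finitely many partitions and their losses depend continuously on the masses.

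In a coarse partition, the mass and first moment of each cell are unchanged. In a fine partition, the masses within each cell are multiplied by a common factor. In both cases the centres are unchanged. □

We now construct a measure to which this idea applies. It has three kinds of atoms: *anchors*, *satellites* and *probes*. Its parameters are chosen in the order $L,\rho,\mu,(w_v),\delta$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$ with the other parameters fixed.

**Locations.** Write points as $(u,y)\in\Re^{m-1}\times\Re$. Let $u_1,\dots,u_m\in\Re^{m-1}$ be unit vectors with pairwise inner products $-1/(m-1)$. Let $\iota$ be a unit vector orthogonal to none of them. Choose $\lambda_i>0$ so that the numbers $1+2\lambda_i\langle u_i,\iota\rangle$ are positive and any two differ by a factor of at least 4. This is possible because each can be made either arbitrarily large or arbitrarily close to zero.

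Put $f=(m+1)n$. The anchors are
$$z_\pm=(0,\pm1),\qquad z_j=(L^{j+1}\iota,0),\quad 0\le j\le n+f.$$
A satellite of the anchor $z$ with direction $e$ is an atom at $z+\delta e$. The satellites are listed below. Some have probes, each specified by a sign $\sigma$ and a vector $\tau$.

| Anchor | Direction $e$ | Name | Probes $(\sigma,\tau)$ |
|---|---|---|---|
| $z_j$, $1\le j\le n$ | $(u_i,1/m)$, $1\le i\le m$ | member of $Y$ | $(+,\lambda_iu_i)$ |
| $z_j$, $1\le j\le n$ | $(0,-1)$ | member of $Y$ | $(-,0)$ |
| $z_0$ | $(\iota,0)$ | $v_0$ | $(+,\iota)$ and $(-,\iota)$ |
| $z_j$, $n<j\le n+f$ | $(\iota,0)$ | spare | none |
| $z_\pm$ | $(0,\pm\rho)$ | $v_\pm$ | none |

There are $s=n+f+3$ anchors, a set $V$ of $2f+3$ satellites, and $f+2$ probes, hence $N$ atoms in all. Also $|Y|=f$.

Distinct directions at one anchor have negative inner products. So there is $\gamma\in(0,1)$ such that every set $E$ of at least two directions at one anchor satisfies
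$$\Big\|\sum_{e\in E}\frac{e}{\|e\|^2}\Big\|^2\le(1-\gamma)\sum_{e\in E}\frac1{\|e\|^2}. \tag{3.1}$$

Consider a probe $x$ with data $(\sigma,\tau)$, belonging to the satellite $v(x)=z_j+\delta e$. Put
$$\eta=1+2\langle\tau,\iota\rangle,\qquad y_x=\tfrac12\big(\eta L^{2j+2}+1\big),\qquad \bar x=z_j+(L^{j+1}\tau,\ \sigma y_x).$$
Expanding the squares shows that $\bar x$ has the same distance $d_x$ from $z_j$ and from $z_\sigma$. Its coordinate along $\iota$ is $L^{j+1}(1+\eta)/2$. We can therefore fix $L$ so large that:

- $z_j$ and $z_\sigma$ are the only anchors nearest to $\bar x$;
- $y_x>1$ and $d_x<2y_x$;
- the heights $y_x$ of any two probes with the same sign differ by a factor of at least 3.

Consequently, for distinct probes,
$$\|\bar x-\bar x'\|\ge2y_x>d_x\qquad\text{whenever }y_{x'}\ge y_x. \tag{3.2}$$

The number $\langle e,\bar x-z_j\rangle$ is positive and exceeds $\langle e',\bar x-z_j\rangle$ for every other direction $e'$ at $z_j$. Choose $\theta_x>0$ strictly below the former number and strictly above all the latter. Place the probe at
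$$x=\bar x+(0,\sigma\theta_x\delta),$$
so that $\|x-z_j\|^2=\|x-z_\sigma\|^2+2\theta_x\delta$. Then
$$\begin{aligned}
\|x-v(x)\|^2&=\|x-z_\sigma\|^2-2\delta\alpha_x+O(\delta^2),&\qquad \alpha_x&=\langle e,\bar x-z_j\rangle-\theta_x,\\
\|x-v_\sigma\|^2&=\|x-z_\sigma\|^2-2\delta\beta_x+O(\delta^2),& \beta_x&=\rho(y_x-1).
\end{aligned} \tag{3.3}$$
Fix $\rho>0$ so that $0<\beta_x<\alpha_x$ for all probes.

Call the anchors and satellites *heavy* atoms. By (3.3) and the choice of $\theta_x$, the following holds for small $\delta$.

**(P)** *The three heavy atoms nearest to a probe $x$ are $v(x)$, $v_\sigma$ and $z_\sigma$, in this order. This remains true if the heavy atoms are displaced by $O(\delta^2)$.*

**Masses.** List the probes by non-increasing height, and give the $i$-th one the mass $\mu_x=\mu^i$. Let $H$ be the diameter of the set of points $\bar x$. Fix $\mu\in(0,1)$ so small that
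$$\sum_x\mu_xd_x^2<\frac\gamma2,\qquad \frac{\mu H}{1-\mu}<\min_x\,(2y_x-d_x). \tag{3.4}$$
A satellite $v$ with direction $e$ has mass $(1+\delta w_v)/(\delta\|e\|)^2$; the constants $w_v$ are chosen below. Thus, to leading order, detaching any satellite from its anchor saves the same loss, namely 1.

List the anchors as $z_0,z_+,z_-,z_1,z_2,\dots$, and give the $i$-th one the mass $M_i=\delta^{-2(s-i)-4}$.

**Blocks and classes.** For $1\le j\le n$, the block $T_j$ consists of $z_j$ and its satellites. For each sign $\sigma$, the block $U_\sigma$ consists of the probes of sign $\sigma$ belonging to members of $Y$. The classes are the singletons $\{z_j\}$, $1\le j\le n$, and the pairs formed by a member of $Y$ and its probe. Thus
$$b=n+2,\qquad c=(m+2)n,\qquad c-(m+1)b=n-2m-2. \tag{3.5}$$

**Lemma 3.2.** *The constants $w_v$ can be chosen so that, for small $\delta$, every optimal k-partition of this measure, $1\le k\le N$, is coarse or fine.*

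*Proof.* Let $h=s+|V|$ be the number of heavy atoms. We consider three ranges of $k$.

*The range $k\le s$.* Taking the first $k$ anchors as centres gives the loss $O(\delta^2M_k)$. By (B), a cell containing two of these anchors costs at least a constant times $M_k$. So each optimal cell contains exactly one of them, and its centre is within $O(\delta^2)$ of that anchor.

The case $k=1$ is trivial. For $k\ge2$, each $z_j$ has a unique nearest point among the first $k$ anchors. By (A), each $T_j$ lies in one cell. By (P), all of $U_+$ lies in the cell of $z_+$, and for $k\ge3$ all of $U_-$ lies in the cell of $z_-$. For $k=2$, the points of $U_-$ are nearer to $z_0$ than to $z_+$. Hence the partition is coarse.

*The range $k=s+\ell$, $0\le\ell\le|V|$.* Give separate cells to the anchors and to any $\ell$ satellites. Leave the other satellites with their anchors, and put each probe with its $z_\sigma$. By (3.4), the loss is at most
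$$h-k+\gamma/2+o(1). \tag{3.6}$$
Heavy atoms belonging to different anchors therefore cannot share an optimal cell, since this would cost at least a constant times $\delta^{-2}$.

Consider a cell with $t\ge1$ heavy atoms. By (1.1), its loss is at least $t-1+o(1)$. If it has no anchor and $t\ge2$, then (3.1) raises this bound by $\gamma$. Summing over the cells gives the lower bound $h-k+o(1)$. It increases by at least $\gamma$ if there is a cell of the latter kind, or a cell without heavy atoms. By (3.6), neither occurs.

Thus an optimal partition detaches a set $D\subset V$ of $\ell$ satellites into separate cells and leaves the others with their anchors. Each centre is within $O(\delta^2)$ of an anchor or a detached satellite. By (P), a probe goes with $v(x)$ if $v(x)\in D$. Otherwise it goes with $v_\sigma$ if $v_\sigma\in D$, and with $z_\sigma$ if not.

For any $D$, denote the partition so described by $S_D$. Apply (1.1) about the anchor or detached satellite of each cell. The last term in (1.1) is then $O(\delta^2)$, and (3.3) gives
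$$W(S_D,P)=\mathrm{const}-|D|-\delta\,\Phi(D)+O(\delta^2),$$
where the constant does not depend on $D$, and
$$\Phi(D)=\sum_{v\in D}c_v-\sum_{x:\ v(x)\in D,\ v_{\sigma(x)}\in D}J_x,\qquad J_x=2\mu_x\beta_x>0.$$
Here $c_v$ equals $w_v$ plus a number already fixed, so the $c_v$ can be prescribed freely. For small $\delta$, an optimal $D$ maximizes $\Phi$ among the sets of size $\ell$.

Choose $\kappa>0$ with $(f+1)\kappa<\min_xJ_x$. Put $c_v=0$ for the spare satellites, and
$$c_v=\kappa\quad\big(v\in Y\cup\{v_0\}\big),\qquad c_{v_\sigma}=\big(|U_\sigma|+\tfrac12\big)\kappa .$$
We claim that, for every $\ell$, each maximizer contains all of $Y$ or none of it.

First ignore the size restriction. If $D$ incurs a penalty $J_x$, deleting $v(x)$ increases $\Phi$. Suppose that $D$ incurs no penalty.

- If $D$ contains both $v_+$ and $v_-$, it misses $Y\cup\{v_0\}$, and $\Phi(D)=(f+1)\kappa$.
- If $D$ contains exactly one of them, then $\Phi(D)\le(f+\frac12)\kappa$.
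- If $D$ contains neither, then $\Phi(D)\le(f+1)\kappa$, with equality exactly when $D\supset Y\cup\{v_0\}$.

The unrestricted maximizers are therefore $\{v_+,v_-\}$ and $Y\cup\{v_0\}$, each with any spare satellites added. Their sizes cover $2\le\ell\le2f+1$, which proves the claim for these $\ell$.

The cases $\ell=0$ and $\ell=2f+3$ are trivial. For $\ell=1$, a maximizer is $\{v_+\}$ or $\{v_-\}$. For $\ell=2f+2$, one satellite is omitted. Omitting a member of $Y$, with probe $x$ of sign $\sigma$, gives the value $\Phi(V)+J_x-\kappa$. Omitting $v_\sigma$ instead gives more than $\Phi(V)+J_x$, because it also removes the penalty of a probe of $v_0$. The claim follows.

If $D\cap Y=\emptyset$, each $T_j$ and each $U_\sigma$ lies in one cell, so $S_D$ is coarse. If $D\supset Y$, the cells meeting the blocks are exactly the classes, so $S_D$ is fine.

*The range $k>h$.* The minimal loss is now below $1/2$ for small $\delta$. Two heavy atoms in one cell cost at least $1-o(1)$. Hence the heavy atoms lie in distinct cells, whose centres are within $O(\delta^2)$ of them. By (P), a probe can share a cell with no heavy atom except its own satellite.

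Suppose a cell consists of two or more probes. Its centre is within $\mu H/(1-\mu)+o(1)$ of its first member. By (3.2) and (3.4), every other member is nearer to the centre of an anchor's cell, contrary to (A). So cells without heavy atoms are singletons, and the partition is fine. □

*Proof of Theorem 3.1.* Fix a measure given by Lemma 3.2 and normalize it. A non-optimal partition remains non-optimal after a small change of locations and masses. Hence the conclusion of the lemma holds throughout a neighbourhood.

The losses of two different partitions are different rational functions of the parameters. Indeed, one of the partitions separates two atoms which the other keeps together. Collapsing the cells of the first to distinct points makes its loss zero and leaves the loss of the second positive. Thus all optimal partitions are unique on a dense open subset of the neighbourhood. On this subset Lemma 3.1 and (3.5) apply. □

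## 4. RESTORING A CONTINUOUS DISTRIBUTION IN $\Re^m$

The distributions in one family of Theorem 3.1 are close to each other. Repeating the construction on smaller and smaller scales makes them mutually singular.

**Theorem 4.1.** *For every $m\ge2$ there are pairwise mutually singular atomless distributions $P_t$, $0\le t\le1$, on $\Re^m$ with a common compact support, such that for every $k$ the set of k-centres of $P_t$ is unique and does not depend on $t$.*

*Proof.* By Theorem 3.1, there are points $x_1,\dots,x_N$ and a non-degenerate segment of positive probability vectors $p^t$, $0\le t\le1$, having the same unique optimal partitions and the same centres. The case $k=1$ shows that they have the same mean, which we take to be zero.

Let $\omega$ be an infinite word of independent letters from $\{1,\dots,N\}$, each with law $p^t$. List all finite words as $\pi_1,\pi_2,\dots$ by non-decreasing length, starting with the empty word. Put $Z_i=x_j$ if $\omega$ begins with $\pi_i$ followed by $j$. Put $Z_i=0$ if $\omega$ does not begin with $\pi_i$. Define
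$$X=\sum_{i\ge1}\varepsilon_iZ_i,\qquad X_i=\sum_{j\le i}\varepsilon_jZ_j,\qquad r_i=\max_l\|x_l\|\sum_{j>i}\varepsilon_j ,$$
and let $P_t$ be the law of $X$. The numbers $\varepsilon_i>0$ will be chosen successively, independently of $t$.

We require $2r_i<\varepsilon_i\min_{j\ne l}\|x_j-x_l\|$. Then $X$ is a continuous injective function of $\omega$. So the $P_t$ are atomless and have a common compact support. The letter frequencies of $\omega$ converge almost surely to $p^t$, so the $P_t$ are mutually singular.

The variable $X_i$ has $N_i=1+i(N-1)$ values. Its law arises from that of $X_{i-1}$ by replacing one atom with a copy of the original configuration, scaled by $\varepsilon_i$. Moreover,
$$E(X\mid X_i)=X_i,\qquad \|X-X_i\|\le r_i. \tag{4.1}$$

Let $N_{i-1}\le k\le N_i$. The minimal loss for $X_i$ is $O(\varepsilon_i^2)$. For small $\varepsilon_i$, therefore, no optimal cell contains atoms arising from two different atoms of $X_{i-1}$. The unreplaced atoms are singletons, and the new copy is divided optimally into $k-N_{i-1}+1$ cells. This partition is unique, and its set of centres $A_k$ does not depend on $t$.

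Fix such an $\varepsilon_i$. We show that $A_k$ is the only set of k-centres of $X$ if $r_i$ is small enough. Let $A$ be any such set. The triangle inequality gives
$$\big(E\,\mathrm{dist}^2(X_i,A)\big)^{1/2}\le W_k(X_i)^{1/2}+2r_i .$$
Assign each atom of $X_i$ to a nearest point of $A$. For small $r_i$ this must give the unique optimal partition of $X_i$. By (1.1), the points of $A$ are then as close as we wish to those of $A_k$.

By the strict inequalities in (A), $X$ and $X_i$ consequently have the same nearest point in $A$. The points of $A$ are the conditional means of $X$ on the resulting cells. Hence (4.1) gives $A=A_k$.

The smallness conditions are uniform in $t$: the masses and the gaps between optimal and non-optimal losses are positive and continuous on $[0,1]$. All conditions on $r_i$ can be met by choosing the later $\varepsilon_j$ small enough. □

For these distributions, the optimal $N_i$-partition refines all the earlier optimal partitions. Thus both parts of Theorem 2.1 fail in every dimension $m\ge2$.

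## 5. RESTORING A DISTRIBUTION BY THE CENTRES AND THE LOSSES

**Theorem 5.1.** *There are two different distributions on the same 19 points of the plane which have, for every $k$, the same optimal k-partitions, the same sets of k-centres and the same minimal loss $W_k$.*

*Proof.* Let $I=\{-11,-9,9,11\}$. For small $\varepsilon>0$, consider the following measure $P$.

| Atoms | Mass of each |
|---|---|
| anchors $(-10,0)$, $(10,0)$, $(20,0)$ | $\varepsilon^{-2}$ |
| satellites $(u,0)$, $u\in I$ | $1$ |
| spare satellites $(19,0)$, $(21,0)$ | $1+\varepsilon$ |
| the pair $(0,\pm1)$ | $(1-787\varepsilon)/2$ |
| probes $(u,\pm100)$, $u\in I$ | $\varepsilon$ |

Call the eleven atoms other than probes heavy. They form four groups: the pair and three collinear triples. Let $T_1$ and $T_2$ be the triples about $(-10,0)$ and $(10,0)$. We show that in every optimal partition one of the following holds:

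(a) each of $T_1,T_2$ lies in one cell;

(b) each atom of $T_1\cup T_2$ is the centre of its cell.

For $k=1$, (a) is trivial. As $\varepsilon\to0$, the 2-centres tend to $(-10,0)$ and $(15,0)$, and the 3-centres tend to the anchors. So (a) holds for $k\le3$.

Let $k=4+\ell$ with $0\le\ell\le7$. Starting from the four groups, there are seven operations: detaching one of the six satellites, or splitting the pair. Performing $\ell$ of them gives the loss $7-\ell+O(\varepsilon)$. A cell containing heavy atoms of two groups costs more than 20. Among the remaining partitions, a cell with two satellites and no anchor, or with no heavy atom, causes an excess of at least $1-o(1)$. Hence an optimal partition arises from $\ell$ operations.

If the pair is split, all probes go with its atoms, since $u^2+99^2<100^2$. Otherwise the probes $(u,\pm100)$ go with $(u,0)$. Compared with their attachment to the anchors, splitting the pair saves on the probes
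$$2\varepsilon\sum_{u\in I}(200-u^2)=792\,\varepsilon .$$
Suppose that $i$ satellites of $T_1\cup T_2$ and $j$ spare satellites are detached. By (1.1), the loss is $\mathrm{const}-\ell-\varepsilon\Phi+O(\varepsilon^2)$, where
$$\Phi=\begin{cases}2i+j=\ell+i&\text{if the pair is not split},\\ 5+j=\ell+4-i&\text{if the pair is split}.\end{cases}$$
For $\ell=1,2,3$, the maximum $\ell+4$ is attained only with $i=0$, so (a) holds. It also holds for $\ell=0$. For $\ell=4,5,6$, the maximum is attained only with $i=4$ and the pair not split. Then the anchors of $T_1,T_2$ are singletons, and each of their satellites is the midpoint of its two probes. So (b) holds.

For $k\ge11$ the loss is $O(\varepsilon)$, and the heavy atoms lie in distinct cells. Every probe is nearer to an atom of the pair than to $T_1\cup T_2$. Thus the six atoms of $T_1\cup T_2$ are singletons, and (b) holds again.

Let $\nu$ be the signed measure with masses $1,-2,1$ on $T_1$ and $-1,2,-1$ on $T_2$. On each triple it has zero mass and zero first moment. Its second moments about any point are $2$ on $T_1$ and $-2$ on $T_2$. Therefore, in both cases (a) and (b), replacing $P$ by $P+t\nu$ changes neither the centres nor the total loss.

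For small $t\ne0$, the measure $P+t\nu$ is positive and non-optimal partitions remain non-optimal. Dividing $P$ and $P+t\nu$ by their common total mass gives the required distributions. □
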